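# A Complete Chase for Entity Resolution and Query Answering in Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Fagin, Kolaitis, Lembo, Popa, and Scafoglieri (KR 2023) interpret knowledge bases (KBs) with tuple-generating and equality-generating dependencies (tgds and egds) over instances built from classes of entities and sets of values. They prove that their chase yields a universal solution if it terminates, and leave the non-terminating case open. We remove the termination hypothesis. We first show that their chase has to be changed, since it can miss a certain answer however long it runs. We then introduce the *linked chase* and prove that, for every KB, fair linked chase sequences exist and the limit of each is a universal solution. Together with a core test, the linked chase halts exactly when a finite universal solution exists. It runs in polynomial time for fixed rule sets with arbitrary egds and *cell-acyclic* tgds, which include all non-recursive tgds. Weak acyclicity does not suffice: in the presence of egds, query answering is undecidable for some fixed weakly acyclic rule set, and EXPTIME-complete in data complexity for full tgds.

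## 1 Introduction

Entity resolution identifies the records that describe one and the same real-world object. Fagin et al. (2023) combine this task with query answering over KBs whose rules are tgds and egds. In their semantics an egd never causes an inconsistency. Equated entities are merged globally into a class, and equated values are collected locally into a set. Sets of values join when they intersect, and a tgd must pass the whole intersection on to its head.

Their main theorem says that a *finite* chase of a KB produces a universal solution, from which the certain answers to conjunctive queries (CQs) can be obtained. They single out the result of an infinite chase as the most pressing open problem. They also ask for analogues of the Skolem chase and the core chase, and for conditions that ensure termination in polynomial time. Scafoglieri (2026) has since handled a class of linear tgds that do not interact with merges. To our knowledge, it has remained open whether every KB has a universal solution at all.

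The difficulty already appears in the KB $K_0$ with database $\{\mathit{Phone}(\mathbf{Ann},555)\}$ and rules

$$
\begin{array}{ll}
(r_1)& \mathit{Phone}(p,x)\to\exists y\ \mathit{Fwd}(x,y)\wedge \mathit{Line}(p,y)\\
(r_2)& \mathit{Phone}(p,x)\wedge \mathit{Line}(p,y)\to x=y.
\end{array}
$$

Here $p$ ranges over entities and $x,y$ over values. Calls to a person's number are forwarded to one of that person's lines, and each such line has the person's number.

The chase applies $r_1$ and creates $\mathit{Fwd}(\{555\},\{n\})$, with $n$ a null. Rule $r_2$ then enlarges Ann's number to $\{555,n\}$. Now $r_1$ is violated again, so the chase invents another null, and so on forever. It never finds out that some number is forwarded to itself, although this is true in every solution.

Our remedy is to remember which facts were derived from which. When Ann's number grows, we update the derived fact to $\mathit{Fwd}(\{555,n\},\{n\})$ and keep its null. Our contributions are the following.

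- We show that the original chase is incomplete for CQ answering. No notion of result that only collects what is derived at finite stages can always give a solution (Theorem 1).
- We define the linked chase and prove that, **for every KB, fair sequences exist and the result of each of them, finite or infinite, is a universal solution** (Theorem 2). The theorem of Fagin et al. is a special case.
- We give a procedure that halts, with a universal solution, exactly when one with finitely many facts exists (Theorem 3).
- We prove polynomial-time termination for fixed rule sets with cell-acyclic tgds and arbitrary egds (Theorem 4).
- We show that, with egds, weakly acyclic tgds lead to undecidability and full tgds to EXPTIME-complete data complexity (Theorems 5 and 6).

Section 2 recalls the framework, and Section 3 examines the original chase. Section 4 proves the main theorem, and Section 5 studies termination. Sections 6 and 7 discuss related and future work.

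## 2 Basic Notions

The notions in this section are those of Fagin et al. (2023), in more compact notation.

**Syntax.** There are finitely many predicates, and each argument has type *entity* or *value*. Constants, variables, and nulls are typed accordingly. A *tgd* has the form $\phi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$, where the body $\phi$ and the constant-free head $\psi$ are conjunctions of atoms. Its *frontier* variables are those occurring in both. It is *full* if $\bar y$ is empty.

An *egd* has the form $\phi(\bar x)\to y=z$, where $y,z$ are variables of $\phi$ of the same type. It is an *entity-egd* or a *value-egd* according to this type. A KB $K=(\mathcal T,D)$ consists of a finite set $\mathcal T$ of tgds and egds, called the TBox, and a finite set $D$ of ground atoms.

The relevant atoms of built-in predicates, such as similarity, are part of $D$. Built-ins have only value arguments, occur in no head, and contain no variable equated by a value-egd. Hence no step in this paper creates or changes a built-in fact.

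**Semantics.** A *fact* is an expression $P(T_1,\dots,T_n)$, where each $T_k$ is a non-empty set of *elements* (constants of $K$ and nulls) of the proper type. An *instance* is a set of facts in which any two sets at entity arguments, called *classes*, are equal or disjoint. It is *finite* if it has finitely many facts and elements. We write $P(\bar T)\le P(\bar U)$, and say that the latter *dominates* the former, if $T_k\subseteq U_k$ for all $k$. Tuples of sets are compared in the same way.

Let $\phi=\alpha_1\wedge\dots\wedge\alpha_m$, and let $\bar f=(f_1,\dots,f_m)$ be facts of an instance $I$, with $f_j$ having the predicate of $\alpha_j$. Each occurrence of a term in $\phi$ then corresponds to a set in $\bar f$. We write $\bar f[x]$ for the intersection of the sets at the occurrences of the variable $x$.

The tuple $\bar f$ is an *assignment from $\phi$ to $I$* if every occurrence of a constant belongs to its set and every $\bar f[x]$ is non-empty. For an entity-variable, this means that all its occurrences receive the same class.

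An assignment $\bar f$ from the body of a rule is *satisfied* in $I$ under the following conditions.

- For an egd, all sets at the occurrences of $y$ and $z$ are equal.
- For a tgd, there is a *witness*, that is, an assignment $\bar g$ from the head to $I$ with $\bar f[x]\subseteq\bar g[x]$ for every frontier variable $x$.

An instance *covers* an atom $P(o_1,\dots,o_n)$ if one of its facts dominates $P(\{o_1\},\dots,\{o_n\})$. A *solution* for $K$ is an instance that covers every atom of $D$ and in which all assignments from rule bodies are satisfied.

**Remark.** We match different occurrences of a value constant independently. Definition 3 of Fagin et al. can also be read as giving them the same set, but then assignments would not be preserved by homomorphisms, contrary to their Proposition 1. The two readings agree when no value is repeated in a body or query, as in all our examples and lower bounds.

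**Universal solutions.** A *homomorphism* $h:I\to J$ maps the elements of $I$ to elements of $J$, fixes constants, and is such that $h(f)$ is dominated by a fact of $J$ for every $f\in I$. Homomorphisms compose. A solution is *universal* if it has a homomorphism to every solution.

**Lemma 1.** *Let $\bar f$ be an assignment from $\phi$, and let $h$ be a map on elements that fixes constants. If $\bar g$ are facts of an instance $J$ with $h(f_j)\le g_j$ for all $j$, then $\bar g$ is an assignment from $\phi$ to $J$, and $h(\bar f[x])\subseteq\bar g[x]$ for all $x$.*

*Proof.* If an element lies in the set of $\bar f$ at some occurrence, its image lies in the set of $\bar g$ at that occurrence. Apply this to the constants of $\phi$ and to the members of each $\bar f[x]$. ∎

**Queries.** The *answers* on $I$ to a CQ $q(x_1,\dots,x_n):\exists\bar y\,\phi$ are the tuples $(\bar f[x_1],\dots,\bar f[x_n])$, for $\bar f$ an assignment from $\phi$ to $I$. A tuple of non-empty sets of constants of $K$ is *entailed* if, in every solution, some answer dominates it. The *certain answers* are the maximal entailed tuples. A Boolean CQ *holds* in $I$ if it has an assignment to $I$, and is *certain* if it holds in every solution.

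**The original chase.** The *base instance* has the fact $P(\{c_1\},\dots,\{c_n\})$ for each $P(c_1,\dots,c_n)\in D$. The chase starts from it and repeatedly applies one of the following steps to an unsatisfied assignment $\bar f$.

- (tgd) Add one fact per head atom. It has $\bar f[x]$ at each occurrence of a frontier variable $x$, and $\{n_y\}$ at each occurrence of an existential variable $y$, where the $n_y$ are distinct fresh nulls.
- (entity-egd) Replace the classes $\bar f[y]$ and $\bar f[z]$ by their union everywhere.
- (value-egd) In the facts of $\bar f$, replace each set at an occurrence of $y$ or $z$ by the union of all these sets.

A *finite chase* is a finite sequence of steps after which no step applies. Theorem 2 of Fagin et al. states that its last instance is a universal solution.

## 3 Limits of the Original Chase

Say that a sequence $I_0,I_1,\dots$ *supports* an instance $J$ if every finite instance that has a homomorphism to $J$ has one to some $I_i$. This is a weak requirement on the result of a sequence. It holds for the set of persistent facts (Beeri and Vardi 1984), and for any instance whose facts are limits of facts that grow along the sequence.

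**Theorem 1.** *The query $q_0:\exists x\,\mathit{Fwd}(x,x)$ is certain for $K_0$, but it holds in no instance of any sequence of the original chase. Consequently, $K_0$ has no finite chase, and no sequence of the original chase supports a solution for $K_0$.*

*Proof.* Every solution contains a fact $\mathit{Phone}(E,V)$. By $r_1$, it contains facts $\mathit{Fwd}(U,W)$ and $\mathit{Line}(E,W')$ with $V\subseteq U$ and $W\cap W'\ne\emptyset$. By $r_2$, we have $W'=V$. Hence $U\cap W\neq\emptyset$, and $q_0$ holds.

In the chase, every $\mathit{Fwd}$-fact is created as $\mathit{Fwd}(V,\{n\})$ with $n\notin V$. It is never modified, because $\mathit{Fwd}$ does not occur in $r_2$. So $q_0$ never holds, and no instance of the sequence is a solution. Finally, the finite instance $\{\mathit{Fwd}(\{n\},\{n\})\}$ maps to every solution and to no instance of the sequence. ∎

## 4 Computing a Universal Solution

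To update a derived fact, we must be able to refer to it after it has changed. We must also keep equal facts with different origins apart, since they may later grow differently. We therefore give facts identifiers, which we call records.

**Definition 1.** A *state* $S$ consists of a finite set of *records* and a finite set of *links*. Each record $a$ carries a fact $S(a)$, and $\mathit{inst}(S)$ is the set of these facts. A *cell* is a pair $(a,k)$, and its *content* is the $k$-th set of $S(a)$.

A *trigger* of $S$ is a pair $(r,\bar a)$ such that $S(\bar a)=(S(a_1),\dots,S(a_m))$ is an assignment from the body of the rule $r$. It is *satisfied* if this assignment is, and $\bar b$ is a *witness* for it if $S(\bar b)$ is one. A link is a triple $(r,\bar a,\bar b)$, where $r$ is a tgd and $\bar a,\bar b$ list records for its body and head atoms.

**Definition 2.** The initial state $S_0$ has one record for each fact of the base instance, and no links. A *linked chase sequence* is a finite or infinite sequence $S_0,S_1,\dots$ in which each state arises from its predecessor $S$ by one of the following steps.

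- (tgd) For a trigger $(r,\bar a)$, create new records $\bar b$ carrying the facts that the original tgd step builds from $S(\bar a)$. Add the link $(r,\bar a,\bar b)$.
- (entity-egd) For a trigger $(r,\bar a)$, replace the classes $S(\bar a)[y]$ and $S(\bar a)[z]$ by their union in all records.
- (value-egd) For a trigger $(r,\bar a)$, give each cell of $\bar a$ at an occurrence of $y$ or $z$ the union of the contents of these cells.
- (refresh) For a link $(r,\bar a,\bar b)$ and every frontier value-variable $x$ of $r$, add the elements of $S(\bar a)[x]$ to each cell of $\bar b$ at an occurrence of $x$.

Steps may be applied to satisfied triggers, and may change nothing. We regard a finite sequence as repeating its last state forever.

**Example 1.** For $K_0$, apply $r_1$, then $r_2$, and then refresh the only link. This gives the solution

$$\mathit{Phone}(\{\mathbf{Ann}\},\{555,n\}),\quad \mathit{Line}(\{\mathbf{Ann}\},\{555,n\}),\quad \mathit{Fwd}(\{555,n\},\{n\}).$$

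**Lemma 2.** *In every linked chase sequence, the following hold.*

1. *Each $\mathit{inst}(S_i)$ is a finite instance.*
2. *Records, links, and triggers persist, and $S_i(a)\le S_j(a)$ for $i\le j$.*
3. *Immediately after a link $(r,\bar a,\bar b)$ is created or refreshed, $\bar b$ is a witness for $(r,\bar a)$.*

*Proof.* A tgd step fills each new entity cell with an existing class or with the singleton of a fresh null. An entity-egd step merges two classes everywhere. The other steps leave entity cells alone. This proves (1). No step removes anything, so (2) follows from Lemma 1 with $h$ the identity.

Claim (3) is clear when the link is created. Afterwards, $S_i(\bar b)$ remains an assignment from the head, by Lemma 1. For a frontier entity-variable $x$, the classes $S_i(\bar a)[x]$ and $S_i(\bar b)[x]$ were once equal, so they intersect and are still equal. The tuples $\bar a$ and $\bar b$ share no record, so a refresh does not change the facts of $\bar a$. It therefore establishes the required inclusion for each frontier value-variable. ∎

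We now define the result of a sequence and the appropriate notion of fairness.

**Definition 3.** Let $\sigma=S_0,S_1,\dots$ be a linked chase sequence. For a record $a$, let $S_\infty(a)$ be the fact whose $k$-th set is the union of all contents of $(a,k)$ along $\sigma$. The *result* $\mathit{chase}(K,\sigma)$ is the set of all facts $S_\infty(a)$.

The sequence is *fair* if every egd trigger that arises is satisfied in infinitely many states, and every tgd trigger that arises has *one and the same* witness in infinitely many states.

A finite sequence is fair exactly when its last instance is a solution. For infinite sequences it matters that the witness is fixed. For $K_0$, alternating one application of $r_1$ with exhaustive applications of $r_2$ satisfies every trigger infinitely often, but $q_0$ fails in the result.

**Lemma 3.** *For every linked chase sequence $\sigma$, the following hold.*

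1. *$\mathit{chase}(K,\sigma)$ is an instance.*
2. *Let $\bar a$ be records with the predicates of a conjunction $\phi$. Then $S_\infty(\bar a)[x]=\bigcup_i S_i(\bar a)[x]$ for all $x$. Moreover, $S_\infty(\bar a)$ is an assignment from $\phi$ if and only if $S_i(\bar a)$ is one for all large $i$.*
3. *A finite instance that has a homomorphism to $\mathit{chase}(K,\sigma)$ has one to $\mathit{inst}(S_i)$ for all large $i$.*

*Proof.* If two entity cells intersect in the limit, they intersect in all late states. They are then equal in all late states, and hence in the limit. This gives (1). Finite intersections commute with increasing unions, and $\phi$ has finitely many terms, which gives (2). For (3), the homomorphism requires only finitely many memberships of elements in cells, and each holds from some state on. ∎

**Lemma 4.** *If $\sigma$ is fair, then $\mathit{chase}(K,\sigma)$ is a solution for $K$.*

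*Proof.* The records of $S_0$ cover $D$. By Lemma 3, every assignment from the body of a rule $r$ to the result has the form $S_\infty(\bar a)$, where $(r,\bar a)$ is a trigger of all late states. Since contents only grow, their limits can be computed over any infinite set of states.

If $r$ is an egd, the cells at the occurrences of $y$ and $z$ have equal contents in infinitely many states. Hence their limits are equal.

If $r$ is a tgd, some $\bar b$ is a witness in $S_i$ for all $i$ in an infinite set $N$. Then $S_\infty(\bar b)$ is an assignment from the head, and for every frontier variable $x$,

$$S_\infty(\bar a)[x]=\bigcup_{i\in N}S_i(\bar a)[x]\subseteq\bigcup_{i\in N}S_i(\bar b)[x]=S_\infty(\bar b)[x].\qquad∎$$

The next lemma plays the role of the Triangle Lemma (Fagin et al. 2005; 2023). Extending a map on elements is no longer enough: it does not justify refresh steps, and it does not provide a single fact that dominates the image of an infinite set. We therefore also fix the image of each record when it is created.

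**Lemma 5.** *For every linked chase sequence $\sigma$ and every solution $J$, there is a homomorphism from $\mathit{chase}(K,\sigma)$ to $J$, and hence one from each $\mathit{inst}(S_i)$ to $J$.*

*Proof.* We build a map $h$ on elements that fixes constants, and a map $g$ from records to facts of $J$. Once defined, an image is never changed. We maintain two invariants for the current state $S$.

- (A) $h(S(a))\le g(a)$ for every record $a$.
- (B) $g(\bar a)[x]\subseteq g(\bar b)[x]$ for every link $(r,\bar a,\bar b)$ and every frontier variable $x$ of $r$.

For $S_0$, let $g(a)$ be a fact of $J$ that dominates $S_0(a)$. Such a fact exists because $J$ covers $D$.

By (A) and Lemma 1, for every trigger $(r,\bar a)$ of $S$, the tuple $g(\bar a)$ is an assignment from the body of $r$ to $J$, and

$$h(S(\bar a)[x])\subseteq g(\bar a)[x]\quad\text{for all }x.\tag{$*$}$$

We consider the four steps in turn. Only the first affects (B).

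*Tgd step.* Let $\bar u$ be a witness for $g(\bar a)$ in $J$. Put $g(\bar b)=\bar u$, and choose $h(n_y)\in\bar u[y]$ for each existential variable $y$. Then (B) holds for the new link. Invariant (A) holds at existential occurrences by the choice of $h$. At an occurrence of a frontier variable $x$, it follows from $(*)$ and $g(\bar a)[x]\subseteq\bar u[x]$.

*Entity-egd step.* Let $E_1,E_2$ be the merged classes. Since $J$ is a solution, $g(\bar a)[y]$ and $g(\bar a)[z]$ are the same class $E$. By $(*)$, we have $h(E_1\cup E_2)\subseteq E$. If a cell $(a,k)$ had content $E_1$ or $E_2$, then by (A) the $k$-th set of $g(a)$ is a class that meets $E$. It therefore equals $E$, and (A) is preserved.

*Value-egd step.* Since $J$ is a solution, $g(\bar a)$ has the same set $W$ at all occurrences of $y$ and $z$. By (A), $h$ maps each of the merged contents into $W$, and hence also their union. Only cells at these occurrences change, so (A) is preserved.

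*Refresh step.* The elements added to a cell of $\bar b$ at an occurrence of $x$ come from $S(\bar a)[x]$. By $(*)$ and (B), their images lie in $g(\bar b)[x]$, and thus in the set of $g(\bar b)$ at that occurrence.

So $h(S_i(a))\le g(a)$ whenever $a$ is a record of $S_i$. Taking the union over $i$ gives $h(S_\infty(a))\le g(a)$. ∎

It remains to construct fair sequences. We adapt the idea of the Skolem chase (Marnette 2009), which applies a tgd once for each image of its frontier.

Call two triggers $(r,\bar a)$ and $(r,\bar a')$ of a tgd *alike* in $S$ if they give the same class to every frontier entity-variable, and $a_j=a'_j$ for every body atom $\alpha_j$ that contains a frontier value-variable. Alike triggers have the same witnesses, and they remain alike in all later states.

**Definition 4.** A *canonical* sequence proceeds in rounds. A round lists the triggers present at its start and processes them one at a time, in any order.

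- For an egd trigger, apply the egd step.
- For a tgd trigger, refresh the oldest link whose trigger is currently alike to it. If there is no such link, apply the tgd step.

The sequence ends after a round that changes nothing.

**Lemma 6.** *Every canonical sequence is fair.*

*Proof.* If the sequence ends, regard its last round as repeated forever. A trigger that has arisen is then processed in every later round. An egd trigger is satisfied immediately after it is processed.

Once a tgd trigger has been processed, the set of links whose triggers are alike to it is non-empty, and this set only grows. Its oldest member can only be replaced by an older link, which can happen only finitely often. So from some round on, the same link $(r,\bar a',\bar b)$ is refreshed whenever the trigger is processed. By Lemma 2(3), $\bar b$ is a witness for the trigger in infinitely many states. ∎

We can now state the main result.

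**Theorem 2.** *Every KB $K$ has a fair linked chase sequence. For every fair linked chase sequence $\sigma$, finite or infinite, $\mathit{chase}(K,\sigma)$ is a universal solution for $K$. In particular, every KB has a universal solution with at most countably many facts.*

*Proof.* Fair sequences exist by Lemma 6. Their results are solutions by Lemma 4, and universal by Lemma 5. A sequence has at most countably many records. ∎

The next proposition shows that Theorem 2 contains the theorem of Fagin et al.

**Proposition 1.** *The last instance of any finite chase in the original sense is the result of a finite fair linked chase sequence.*

*Proof.* We simulate each original step on a state $S$ whose instance is the current one. For each distinct fact $f$ of the assignment, choose one record $a_f$ that carries it, and apply the linked step to these records. This suffices for tgds and entity-egds.

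For a value-egd with union $W$, other records of $S$ may also carry one of the facts $f$. For each such record $a$, repeat the step with $a$ in place of $a_f$. Each cell at an occurrence of $y$ or $z$ holds either its original set or $W$, so the union is again $W$. Thus $a$ changes exactly as $a_f$ did, and nothing else changes.

In the last state all triggers are satisfied, so the sequence is fair. ∎

Unlike the original chase, the linked chase finds every certain answer at a finite stage.

**Corollary 1.** *Let $\sigma$ be fair and let $q$ be a CQ. A tuple $\bar T$ of non-empty sets of constants of $K$ is entailed if and only if it is dominated by an answer to $q$ on some $\mathit{inst}(S_i)$. Hence entailment is semi-decidable.*

*Proof.* If $\bar T$ is entailed, it is dominated by an answer on the solution $\mathit{chase}(K,\sigma)$. Its sets are finite, so Lemma 3(2) gives such an answer on some $\mathit{inst}(S_i)$. The converse follows from Lemmas 1 and 5. A canonical sequence can be generated effectively. ∎

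## 5 Termination and Query Answering

### 5.1 Finding a finite universal solution

For classical dependencies, the core chase finds a finite universal model whenever one exists (Deutsch, Nash, and Remmel 2008). We obtain the same guarantee by testing cores along a fair sequence.

For an instance $I$ and a set $X$ of its elements, let $I|X$ be obtained by intersecting every set with $X$ and dropping the facts in which a set becomes empty. The identity is a homomorphism from $I|X$ to $I$. Every homomorphism to $I$ with image in $X$ is also a homomorphism to $I|X$.

**Definition 5.** Let $I$ be finite, and choose a homomorphism $h:I\to I$ whose image $X$ has minimum size. Then $\mathit{core}(I)$ is the set of $\le$-maximal facts of $I|X$.

The core has $X$ as its set of elements, and there are homomorphisms in both directions between it and $I$. Every homomorphism $e$ from the core to itself permutes $X$, since otherwise $e\circ h$ would have a smaller image.

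**Lemma 7.**

1. *If two finite instances have homomorphisms to each other, their cores are equal up to renaming nulls.*
2. *Let $U$ be a solution and $C\subseteq U|X$. If some homomorphism $h:U\to C$ is the identity on $X$, then $C$ is a solution.*

*Proof.* (1) Let $h:C\to C'$ and $h':C'\to C$ be homomorphisms between the cores. Both compositions are permutations, so $h$ is a bijection. If $h'h$ has order $k$, replace $h'$ by $(h'h)^{k-1}h'$, so that $h'=h^{-1}$. Both maps fix constants, so $h$ maps nulls to nulls.

For $f\in C$, choose $f'\in C'$ and $f''\in C$ with $h(f)\le f'$ and $h'(f')\le f''$. Then $f\le h'(f')\le f''$, and the maximality of $f$ gives $h(f)=f'$. By symmetry, $h(C)=C'$.

(2) Since $h$ fixes constants, $C$ covers $D$. Let $\bar f$ be an assignment from a rule body to $C$. Its facts are restrictions of facts $\bar u$ of $U$, which form an assignment by Lemma 1.

For an egd, the relevant sets of $\bar u$ are equal, and so are their restrictions. For a tgd, let $\bar w$ be a witness for $\bar u$, and let $\bar g$ be facts of $C$ that dominate $h(\bar w)$. By Lemma 1, $\bar g$ is an assignment from the head, and $\bar f[x]=h(\bar f[x])\subseteq h(\bar w[x])\subseteq\bar g[x]$ for every frontier variable $x$. ∎

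**Theorem 3.** *Let $\sigma$ be a fair linked chase sequence for $K$. Then $K$ has a universal solution with finitely many facts if and only if $\mathit{core}(\mathit{inst}(S_i))$ is a solution for some $i$. Every such core is a universal solution, and it is unique up to renaming nulls.*

*Proof.* Each of these cores maps to every solution, by Lemma 5. So those that are solutions are universal, and they agree by Lemma 7(1).

Conversely, let $U$ be a universal solution with finitely many facts. Group its nulls according to the sets of $U$ to which they belong. There are finitely many groups. Let $X$ consist of the constants of $U$ and one null from each group. Sending each null to its representative is a homomorphism to $U'=U|X$ that is the identity on $X$. By Lemma 7(2), $U'$ is a finite solution. It is universal because it maps to $U$.

Any homomorphism from $U'$ to $\mathit{core}(U')$ permutes the elements of the core, so one of its powers is the identity on them. By Lemma 7(2), $\mathit{core}(U')$ is a solution.

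By Theorem 2 and Lemma 3(3), $U'$ maps to $\mathit{inst}(S_i)$ for all large $i$. Lemma 5 gives a homomorphism back. By Lemma 7(1), $\mathit{core}(\mathit{inst}(S_i))$ is a renaming of $\mathit{core}(U')$, and thus a solution. ∎

Cores are computable, and it is decidable whether a finite instance is a solution. Running a canonical sequence and testing the core of each state thus gives a procedure that halts exactly when a finite universal solution exists.

### 5.2 Termination in polynomial time

A *position* is a predicate together with one of its arguments. Weak acyclicity (Fagin et al. 2005) is defined through a graph on positions. For each tgd and each body position $p$ of a frontier variable $x$, there is an edge from $p$ to each head position of $x$. There is also a *special* edge from $p$ to each head position of an existential variable. The tgds are *weakly acyclic* if no cycle contains a special edge.

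In the present framework, a copied set of values can later grow independently of its source. We therefore count it as a new object.

**Definition 6.** The *cell graph* extends the graph above. For each tgd, it also has a special edge from every body position of a frontier variable to every value position of the head. The tgds are *cell-acyclic* if no cycle of the cell graph contains a special edge.

The condition does not constrain egds. It holds for all non-recursive sets of tgds, whose cell graphs have no cycles. It also holds for all weakly acyclic sets without frontier value-variables. In particular it covers $K_0$, on which the original chase never terminates.

**Theorem 4.** *Fix a TBox $\mathcal T$ with cell-acyclic tgds and arbitrary egds. Every canonical sequence for $(\mathcal T,D)$ ends after a number of steps polynomial in $|D|$. A universal solution, and the certain answers to any fixed CQ, are computable in time polynomial in $|D|$.*

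*Proof.* We adapt the rank argument of Fagin et al. (2005). The *rank* of a position is the largest number of special edges on a path of the cell graph that ends there. Ranks are bounded by a constant. The rank $\rho(r)$ of a tgd is the largest rank of a body position of a frontier variable, or $-1$ if the frontier is empty. Every head position that holds an existential variable or a value-variable has rank greater than $\rho(r)$.

We count three kinds of *tokens*, each with a level:

- the entities of $D$, at level $0$;
- the entity-nulls created by a tgd $r$, at level $\rho(r)+1$;
- the value cells, each at the rank of its position.

Every entity cell at a position of rank $k$ contains a token of level at most $k$. Since contents grow, it suffices to check this when the cell is created. It is clear for database cells and existential occurrences. A frontier occurrence copies a class from a position whose rank is no larger.

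Label each tgd step of $r$ with a tuple of tokens of level at most $\rho(r)$, as follows. For each frontier entity-variable, take such a token from its class. For each body atom that contains a frontier value-variable, take the cell at the first such occurrence. Two steps of $r$ cannot have the same label: their triggers would be alike at the time of the later step, and a refresh would have been made instead.

Let $N_k$ be the number of tokens of level at most $k$ in the whole sequence, with $N_{-1}=0$, and let $w$ bound the length of labels. Then $r$ has at most $(1+N_{\rho(r)})^w$ tgd steps. A token of level at most $k$ is either present in $S_0$ or created by a tgd of rank at most $k-1$. Hence, for a constant $c$,

$$N_k\le c\,|D|+c\,(1+N_{k-1})^w.$$

By induction on $k$, there are polynomially many tgd steps, and so polynomially many records, elements, and triggers. Every round but the last adds a record or enlarges a cell. Thus there are polynomially many steps, each computable in polynomial time.

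The result is a universal solution by Theorem 2. By Corollary 1, the certain answers are obtained from its answers by deleting nulls, discarding tuples with an empty set, and keeping the maximal tuples. ∎

### 5.3 Weak acyclicity is not enough

Under the classical semantics, weakly acyclic tgds with arbitrary egds have polynomial data complexity (Fagin et al. 2005). Here this fails, whatever algorithm is used. A value-egd can insert a null $n$ into two sets $\{c\}$ and $\{d\}$, and a full tgd can then recover $\{n\}$ as $\{c,n\}\cap\{d,n\}$. In this way nulls move along routes that the graph does not record.

**Theorem 5.** *There are a fixed TBox $\mathcal T$, consisting of weakly acyclic tgds and value-egds, and a fixed Boolean CQ $q$, such that it is undecidable, given $D$, whether $q$ is certain for $(\mathcal T,D)$.*

*Proof.* All arguments have type value. The first group of rules generates an infinite chain:

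$$
\begin{array}{ll}
(u_1)&\mathit{Dom}(u,v)\to\exists y,z\ N(u,y,y,z,z)\\
(u_2)&\mathit{Dom}(u,v)\to M(u,u,v,u,v)\\
(u_3)&N(u,y_1,\dots,y_4)\wedge M(u,x_1,\dots,x_4)\to y_k=x_k\qquad(k=1,\dots,4)\\
(u_4)&M(u,y,y,z,z)\to \mathit{Dom}(y,z)\wedge \mathit{Succ}(u,y).
\end{array}
$$

The second group is the usual simulation of a Turing machine on such a chain:

$$
\begin{array}{ll}
(u_5)&\mathit{Zero}(t)\wedge \mathit{Succ}(t,p)\wedge \mathit{Start}(s)\to \mathit{Tape}(t,p,s)\\
(u_6)&\mathit{Zero}(t)\wedge \mathit{Succ}(p,p')\wedge \mathit{Succ}(p',p'')\wedge \mathit{Blank}(s)\to \mathit{Tape}(t,p'',s)\\
(u_7)&\mathit{Succ}(t,t')\wedge \mathit{Zero}(p)\wedge \mathit{End}(s)\to \mathit{Tape}(t,p,s)\\
(u_8)&\mathit{Tape}(t,p,s_1)\wedge \mathit{Tape}(t,p',s_2)\wedge \mathit{Tape}(t,p'',s_3)\wedge \mathit{Succ}(p,p')\\
&\quad{}\wedge \mathit{Succ}(p',p'')\wedge \mathit{Succ}(t,t')\wedge \mathit{Step}(s_1,s_2,s_3,s)\to \mathit{Tape}(t',p',s).
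\end{array}
$$

In the graph for weak acyclicity, all special edges end at positions of $N$, which occurs in no tgd body. So the tgds are weakly acyclic. Let $q$ be $\exists t,p,s\ \mathit{Tape}(t,p,s)\wedge \mathit{Halt}(s)$.

Consider a deterministic machine started on a blank one-way infinite tape. Let $\tau(i,j)$ be the symbol at time $i$ in square $j$, with the state attached to the scanned symbol. Square $0$ always holds an end marker, $\tau(0,1)$ is the start symbol, and $\tau(0,j)$ is blank for $j\ge2$. A finite function $\delta$ gives

$$\tau(i+1,j+1)=\delta(\tau(i,j),\tau(i,j+1),\tau(i,j+2)).$$

The database lists these three symbols in $\mathit{End}$, $\mathit{Start}$, and $\mathit{Blank}$, the graph of $\delta$ in $\mathit{Step}$, and the symbols with a halting state in $\mathit{Halt}$. It also contains $\mathit{Dom}(c_0,d_0)$ and $\mathit{Zero}(c_0)$, for two distinct new values. We show that $q$ is certain if and only if the machine halts.

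*Suppose that it does not halt.* Take distinct nulls $c_i,d_i$ for $i\ge1$, and put

$$\bar T_i=(\{c_i\},\ \{c_i,c_{i+1}\},\ \{d_i,c_{i+1}\},\ \{c_i,d_{i+1}\},\ \{d_i,d_{i+1}\}).$$

Let $J$ consist of the base instance and, for all $i,j\ge 0$, the facts $N(\bar T_i)$, $M(\bar T_i)$, $\mathit{Dom}(\{c_i\},\{d_i\})$, $\mathit{Succ}(\{c_i\},\{c_{i+1}\})$, and $\mathit{Tape}(\{c_i\},\{c_j\},\{\tau(i,j)\})$.

The facts $N(\bar T_i)$ and $M(\bar T_i)$ are witnesses for $u_1$ and $u_2$. The body of $u_3$ joins only facts with the same index $i$. In $u_4$, the intersections for $y$ and $z$ are $\{c_{i+1}\}$ and $\{d_{i+1}\}$. Rules $u_5$–$u_8$ hold by the definition of $\tau$. So $J$ is a solution in which $q$ fails.

*Suppose that it halts,* and let $I$ be any solution. The atoms covered by $I$ satisfy every tgd in the classical sense. Indeed, facts that cover an instantiated body form an assignment, and a witness for it covers a matching instantiation of the head.

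Assume that $I$ covers $\mathit{Dom}(o,o')$. By $u_1$ and $u_2$, it has facts $N(V_0,\dots,V_4)$ and $M(W_0,\dots,W_4)$ with $o\in V_0\cap W_0$, $V_1\cap V_2\ne\emptyset$, and $V_3\cap V_4\neq\emptyset$. By $u_3$, we have $V_k=W_k$ for $k\ge1$. By $u_4$, $I$ covers $\mathit{Dom}(e,e')$ and $\mathit{Succ}(o,e)$ for some elements $e,e'$.

Iterating gives elements $o_0=c_0,o_1,\dots$ such that every $\mathit{Succ}(o_i,o_{i+1})$ is covered. By $u_5$–$u_8$ and induction on $i$, every $\mathit{Tape}(o_i,o_j,\tau(i,j))$ is covered. Hence $q$ holds in $I$. ∎

With full tgds no nulls arise, and the original chase terminates (Fagin et al. 2023). Still, unions and intersections can produce exponentially many sets, and this cost cannot be avoided.

**Theorem 6.** *For every fixed TBox of full tgds and egds and every fixed Boolean CQ, certainty is in EXPTIME. For some such TBox and CQ, it is EXPTIME-complete.*

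*Proof. Upper bound.* Apply tgd and egd steps only to unsatisfied triggers. With $n$ constants there are $2^{O(n)}$ possible facts. Each tgd step creates a fact that is not yet dominated, since otherwise the dominating facts would form a witness. A dominated fact stays dominated, so there are $2^{O(n)}$ tgd steps. Each egd step enlarges a cell. The sequence therefore ends, and is fair, after $2^{O(n)}$ steps. We then evaluate the query on its result.

*Lower bound.* Fix an alternating polynomial-space machine that accepts an EXPTIME-complete language (Chandra, Kozen, and Stockmeyer 1981). We may assume that it stays within $n\ge3$ squares and moves its head at every step. We may also assume that it has two transitions for each non-halting state and symbol, and a unique accepting halting configuration $C_{\rm acc}$.

Our values are the pairs $(j,s)$, where $1\le j\le n$ and $s$ is a tape symbol, possibly with a state attached. A *word* is a non-empty set of values with at most one value per square. It is *total* if it has $n$ values. Configurations are total words, and we write $C_0=\{v_1,\dots,v_n\}$ for the initial one.

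A *move* $m$ consists of a transition, a head position, and the tape symbol in the square that the head enters. It replaces a two-element word $\mathit{pre}(m)$ by a word $\mathit{post}(m)$ on the same two squares. Let $R_m$ be the set of all values on the remaining squares. For a total word $C\supseteq \mathit{pre}(m)$, put $m(C)=(C\cap R_m)\cup \mathit{post}(m)$.

A pair $(m,m')$ is *admissible* in two cases: if $m=m'$ and the state is existential, or if $m,m'$ use the two transitions for the same universal state, scanned symbol, and head position. The *winning* words form the least set of total words such that:

- $C_{\rm acc}$ is winning;
- $C$ is winning if, for some admissible $(m,m')$, it includes $\mathit{pre}(m)\cup \mathit{pre}(m')$ and both $m(C)$ and $m'(C)$ are winning.

The machine accepts if and only if $C_0$ is winning.

In the following TBox, $m,m',p,p'$ are the only entity-variables:

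$$
\begin{array}{ll}
(f_1)&\mathit{Rest}(m,x)\wedge \mathit{Rest}(m,y)\to x=y\\
(f_2)&\mathit{Fin}(x)\wedge \mathit{Fin}(y)\to x=y\\
(f_3)&\mathit{Fin}(x)\to \mathit{Win}(x,x,x)\\
(f_4)&\mathit{Win}(x,u,v)\wedge \mathit{Rest}(m,x)\wedge \mathit{Move}(m,s,t,u,v)\to \mathit{Back}(m,x,s,t)\\
(f_5)&\mathit{Back}(m,x,s,t)\to x=s,\qquad \mathit{Back}(m,x,s,t)\to x=t\\
(f_6)&\mathit{Back}(m,x,s,t)\wedge \mathit{Back}(m',x,s',t')\wedge \mathit{Adm}(m,m')\to \mathit{Win}(x,x,x)\\
(f_7)&\mathit{Win}(x,u,v)\wedge \mathit{First}(p)\to \mathit{Chk}(p,x,x)\\
(f_8)&\mathit{Chk}(p,x,u)\wedge \mathit{Next}(p,u,p')\to \mathit{Chk}(p',x,x).
\end{array}
$$

The query is $\exists p,x,u\ \mathit{Chk}(p,x,u)\wedge \mathit{Last}(p)$. The database, which is computable in polynomial time, contains:

- $\mathit{Rest}(m,v)$ for each move $m$ and $v\in R_m$, and $\mathit{Fin}(v)$ for each $v\in C_{\rm acc}$;
- one atom $\mathit{Move}(m,s,t,u,v)$ per move, with $\mathit{pre}(m)=\{s,t\}$ and $\mathit{post}(m)=\{u,v\}$;
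- $\mathit{Adm}(m,m')$ for each admissible pair;
- $\mathit{First}(p_0)$, $\mathit{Last}(p_n)$, and $\mathit{Next}(p_{j-1},v_j,p_j)$ for $1\le j\le n$.

*Suppose that $C_0$ is winning,* and let $I$ be a solution. We show by induction that, for every winning $C$, some fact of $I$ dominates $\mathit{Win}(C,C,C)$. For $C_{\rm acc}$, this follows from $f_2$ and $f_3$.

Let $C$ be winning through $(m,m')$. By $f_1$, some fact dominates $\mathit{Rest}(\{m\},R_m)$. Together with the $\mathit{Win}$-fact for $m(C)$ and a fact covering the $\mathit{Move}$-atom of $m$, it forms an assignment from the body of $f_4$. The intersection for $x$ includes $C\cap R_m$, which is non-empty because $n\ge 3$. By $f_4$ and $f_5$, some fact dominates $\mathit{Back}(\{m\},C,C,C)$. The same holds for $m'$, and $f_6$ completes the induction.

Now $f_7$ and $f_8$ give facts that dominate $\mathit{Chk}(\{p_j\},C_0,C_0)$ for $j=0,\dots,n$. Hence the query holds in $I$.

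*Suppose that $C_0$ is not winning.* Call a word *good* if it is winning or not total. Let $J$ consist of the base facts for $\mathit{Move}$, $\mathit{Adm}$, $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$, together with:

- $\mathit{Fin}(C_{\rm acc})$ and all facts $\mathit{Rest}(\{m\},R_m)$;
- $\mathit{Win}(X,X,X)$ for every good $X$;
- $\mathit{Back}(\{m\},Y,Y,Y)$, where $Y=(X\cap R_m)\cup \mathit{pre}(m)$, for every move $m$ and good $X\supseteq \mathit{post}(m)$;
- $\mathit{Chk}(\{p_j\},X,X)$ for $0\le j\le n$ and every good $X\supseteq\{v_1,\dots,v_j\}$.

By construction, $J$ covers $D$ and satisfies every rule other than $f_6$. For $f_6$, let $(m,m')$ be admissible, and let $Y,Y'$ arise as above from good words $X,X'$, with $Y\cap Y'\ne\emptyset$. We must show that the word $Y\cap Y'$ is good. If it is total, then $Y=Y'$ is total, so $X=m(Y)$ and $X'=m'(Y)$. These words are total and good, hence winning. Therefore $Y$ is winning too.

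Thus $J$ is a solution. No good word includes $C_0$, so the query fails in $J$. ∎

## 6 Related Work

The semantics, the three original chase steps, and the theorem for finite chases are due to Fagin et al. (2023). They show by example that the persistent facts of an infinite sequence may form the empty set. Theorem 1 shows that the obstacle lies in the steps themselves, and Theorem 2 removes it without changing the semantics.

The closest later work is that of Scafoglieri (2026), who brings the framework to ontology-based data access. For restricted egds and linear tgds that do not interact with merges, that paper describes a universal solution even when the chase is infinite. It obtains logarithmic-space query answering when merges propagate acyclically, and it proves a polynomial bound on the chase for TBoxes of egds only. Theorem 2 places no restriction on the rules, and Theorem 4 extends the polynomial bound to TBoxes with cell-acyclic tgds. The rewritability results of that paper do not follow from ours.

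Tuple identifiers and cells are used for local merges in work on matching dependencies (Bertossi, Kolahi, and Lakshmanan 2013) and in LACE⁺ (Bienvenu et al. 2023). These formalisms have no tgds, so they have no derived facts to keep up to date.

Our canonical sequences follow the Skolem chase (Marnette 2009). Theorem 3 builds on the use of cores by Fagin, Kolaitis, and Popa (2005) and by Deutsch, Nash, and Remmel (2008). Unlike the core chase, it uses cores only as a stopping test. Limits of non-monotone chase sequences under the classical semantics are studied by Carral et al. (2018) and by Baget, Mugnier, and Rudolph (2023).

Rules that construct sets are known to reach EXPTIME data complexity (Krötzsch, Marx, and Rudolph 2019; Carral et al. 2019). Theorem 6 shows that local merges give this power to full tgds, without any set constructor in the language.

## 7 Conclusions and Future Work

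Every KB in the framework of Fagin et al. has a universal solution, and every fair linked chase sequence converges to one. The same procedure, with a core test, finds a finite universal solution whenever one exists. It takes polynomial time for fixed TBoxes with cell-acyclic tgds, whereas weak acyclicity does not even ensure decidability.

Cell-acyclicity is only a sufficient condition, and it excludes recursion through value positions even when egds keep the number of sets small. Extending it to such TBoxes is a natural next step. Another is to determine which egds can be added to guarded or sticky tgds while keeping query answering decidable. Theorem 2 supplies the infinite universal solutions that such an analysis needs.
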